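# Optimizing Black-Box Integral Functionals: The Minimax Regret Exponent on an Interval

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional optimization searches a function space for the maximizer of a noisy black-box objective. We study integral objectives $f(h)=\int_{[0,1]^m}L(x,h(x))\,dx$ whose unknown integrand has Hölder smoothness $s$. The function $h$ ranges over the $[0,1]$-valued elements of a universal reproducing kernel Hilbert space, with no norm constraint, and each evaluation returns one number with Gaussian noise. For $m=1$ and every $s>0$, we prove that the minimax cumulative regret over $T$ evaluations is
$$T^{\,1-\frac{s}{2s+\kappa}+o(1)},\qquad \kappa=\max\{3,\ 4-4/s\}.$$
For every $m$, the minimax error of the final recommendation is $T^{-s/(2s+2m+1)}$ up to logarithms. Thus, on an interval, regret per round and final error have the same exponent exactly when $s\le4$. For $s>4$ they differ in every dimension. The rate for the final error extends to black-box policy search with smooth, noisy dynamics and any fixed horizon. Our results count evaluations, not computation.

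## Introduction

Many design problems ask for a function: a control schedule, a shape, or a policy. Often a candidate can only be tried as a whole, and the trial returns one noisy score. Vien, Zimmermann, and Toussaint (2018) proposed Bayesian functional optimization (BFO) for such problems. It searches a reproducing kernel Hilbert space (RKHS) directly, so that performance does not depend on hand-picked features.

What can be guaranteed for such a search? The regret bound for BFO has the form $\sqrt{T\beta_T\gamma_T}$, where $\gamma_T$ is the information gain of a kernel on functions. For the RBF kernel in the RKHS norm, $T$ orthogonal functions of a fixed norm have a Gram matrix bounded below by a constant multiple of the identity. Hence $\gamma_T$ is linear in $T$, and the bound gives no rate. Some structure of the objective has to be used.

In this work we use the structure of the first benchmark for BFO: the objective is an integral of a local reward $L(x,h(x))$. We assume only that $L$ is smooth. It need not be concave, the optimal function may be discontinuous, and there is no low-dimensional subspace to find.

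We make three contributions. **First**, for functions on an interval we determine the minimax exponent of cumulative regret at every smoothness $s$. It changes form at $s=4$, and the lower bound holds in every dimension. **Second**, we determine the minimax optimization error in every dimension, up to logarithms. Each coordinate of $x$ counts twice in the exponent, and the value $h(x)$ counts once. **Third**, we show that this error rate persists for policy search in smooth stochastic control problems of any fixed horizon, when no state is ever observed. The main tool is a covering lemma for the near-maximizers of an arbitrary smooth function of two variables.

Later work on functional optimization uses shape priors (Vellanki et al. 2019), finite effective dimension (Shilton et al. 2020), or sparse kernel expansions (Sartor et al. 2026). For Hölder functions of finitely many variables, regret per round and optimization error have the same exponent at every smoothness (Liu, Wang, and Singh 2021; Paquier et al. 2026). Our problem resembles a contextual bandit (Slivkins 2014; Hu, Kallus, and Mao 2022), except that the learner never sees the context. Its closest finite relatives are multi-task bandits (Cohen, Hazan, and Koren 2017) and finite decision processes with fully bandit feedback (Zhuo, Gupta, and Nagarajan 2026). Expanding $L$ in $D$ basis functions and applying the generic $D\sqrt T$ bound for linear bandits would give only $\kappa=4$ on an interval.

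We borrow several techniques: simultaneous random perturbations (Spall 1992), phased experimental design (Wagenmaker, Katz-Samuels, and Jamieson 2021), charging information to regret in lower bounds (Shamir 2013), and smooth parametrization of semialgebraic sets (Yomdin 1987; Gromov 1987).

## Background

We collect the standard facts used below. The letters $c,C$ denote positive constants that do not depend on $T$, on the accuracy levels, or on the integrand.

### Hölder Classes

Fix $s>0$ and put $p=\lceil s\rceil$. Let $\mathcal L_s$ be the unit ball of $C^s(\mathbb R^{m+1})$. That is, derivatives of order less than $p$ are bounded by one, and those of order $p-1$ are Hölder with exponent $s-p+1$ and constant one. On a cube of side $\delta$, each $L\in\mathcal L_s$ is within $C\delta^s$ of a polynomial of degree less than $p$.

### Estimation

**Bernstein's inequality.** Let $|w|\le U$ and $\mathbb Ew^2\le V$, and let $y$ be a variable bounded by one plus an independent standard Gaussian. The average of $N$ independent copies of $wy$ is within $C(\sqrt{Vt/N}+Ut/N)$ of its mean with probability at least $1-2e^{-t}$.

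**Spanners.** A bounded subset of $\mathbb R^p$ contains at most $p$ points of which all its points are linear combinations with coefficients in $[-2,2]$ (Awerbuch and Kleinberg 2008).

**Auerbach bases.** A $d$-dimensional subspace of $L^1$ of a probability space has a basis $\phi_1,\dots,\phi_d$ of norm one, with functions $|w_i|\le1$ such that $P=\sum_i\phi_i\,\mathbb E[w_iP]$ on the subspace. This follows from Auerbach's lemma and the Hahn–Banach theorem.

### Semialgebraic Functions

A set or function has *bounded complexity* if it is defined by a fixed first-order formula in polynomial inequalities, with arbitrary real parameters. We use uniform cell decomposition (van den Dries 1998, Chapters 3 and 7). All counts below are bounded independently of the parameters.

- **(S1)** Such a subset of $\mathbb R$ is a union of boundedly many intervals and points.
- **(S2)** For such a compact subset of $\mathbb R^2$, boundedly many points cut the first axis into open intervals. Over each, the set is a union of boundedly many bands $\xi_0(x)\le\xi\le\xi_1(x)$, with $\xi_0,\xi_1$ continuous and of bounded complexity.
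- **(S3)** For such a function $|u|\le1$ on an interval and a fixed $d$, there is a set $\Sigma$ of bounded size, containing the endpoints, with $|u^{(j)}(x)|\le C\operatorname{dist}(x,\Sigma)^{-j}$ for $j\le d$.

For (S3), choose $\Sigma$ so that between its points $u$ is $C^{d+1}$ and each derivative has constant sign. Then $|u^{(j)}|\ge|u^{(j)}(x)|$ on an interval of length $\operatorname{dist}(x,\Sigma)$. A $j$-th finite difference on that interval gives the bound.

## Integral Functionals: A Minimax Approach

### Problem Statement

Let $\mathcal D=[0,1]^m$, and let $\mathcal H_k$ be an RKHS that is dense in $C(\mathcal D)$, such as that of an RBF or Matérn kernel. In round $t$ the learner chooses $h_t\in\mathcal H_k$ with values in $[0,1]$ and observes
$$y_t=f_L(h_t)+\epsilon_t,\qquad f_L(h)=\int_{\mathcal D}L(x,h(x))\,dx .$$
The $\epsilon_t$ are independent standard Gaussians. The integrand $L\in\mathcal L_s$ is unknown, while $s$ and $T$ are known.

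Put $r_L(h)=\sup f_L-f_L(h)$. The minimax cumulative regret and optimization error are
$$R_T=\inf\sup_{L\in\mathcal L_s}\mathbb E\sum_{t\le T}r_L(h_t),\qquad S_T=\inf\sup_{L\in\mathcal L_s}\mathbb E\,r_L(\hat h).$$
The infima are over randomized adaptive algorithms, and $\hat h$ is the final recommendation.

It is convenient to allow *relaxed functions* (Young 1969). These are measures $\mu=dx\,\mu(da\mid x)$ on $\mathcal D\times[0,1]$, where each $\mu(\cdot\mid x)$ is a probability measure, and $f_L(\mu)=\int L\,d\mu$. With the gap $G_L(x,a)=\max_{a'\in[0,1]}L(x,a')-L(x,a)$, we have $r_L(\mu)=\int G_L\,d\mu$.

Relaxation does not change the rates. On each small cube, a step function can take grid values with the frequencies prescribed by $\mu$. It can in turn be approximated in measure by an admissible $h$. By equicontinuity, we can ensure $|f_L(h)-f_L(\mu)|\le T^{-2}$ for all $L\in\mathcal L_s$. This substitution changes the law of the observations by at most $1/T$ in total variation. So it changes $R_T$ by $O(1)$ and $S_T$ by $O(1/T)$. From now on, queries and recommendations may be relaxed.

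### Naive Approach

The simplest method ignores regret and estimates the whole functional. Let $Q_j$ be the $L^2$ projection onto functions that, on each dyadic cube of side $2^{-j}$ in $[0,1]^{m+1}$, are polynomials of degree less than $p$ in each variable. Then $\|L-Q_jL\|_\infty\le C2^{-js}$.

**Lemma 1** *There is a distribution on queries such that $N$ independent queries give an estimate $\hat f$ with*
$$\mathbb E\sup_\mu\Big|\hat f(\mu)-\int Q_jL\,d\mu\Big|\le C(\sqrt z+z),\qquad z=\frac{(j+1)2^{j(2m+1)}}{N}.$$

*Proof.* Let $i$ index the $n=2^{jm}$ dyadic cubes of $\mathcal D$. Above each there are $A\le C2^j$ orthonormal basis functions $2^{j(m+1)/2}\phi_{i,l}$, each supported on one cube, with $|\phi_{i,l}|\le C$. Then $\int Q_jL\,d\mu=\int Lq$, where
$$q=2^{j(m+1)}\sum_{i,l}\Big(\int\phi_{i,l}\,d\mu\Big)\phi_{i,l}.$$
Testing against functions of $x$ alone shows that $\int q\,da=1$. Therefore
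$$q=1+\sum_{i,l}c_{i,l}\,e_{i,l},\qquad e_{i,l}=c\,2^j\Big(\phi_{i,l}-\int\phi_{i,l}\,da\Big),$$
with coefficients that depend on $\mu$ and satisfy $\sum_l|c_{i,l}|\le C$ for every $i$. For small $c$, each $e_{i,l}$ is a difference $\mu^+_{i,l}-\mu^-_{i,l}$ of relaxed functions on cube $i$.

With probability $1/2$, query the uniform measure and set $w=2$. Otherwise draw independent uniform indices $l_i$ and signs $\sigma_i$, use $\mu_{i,l_i}^{\sigma_i}$ on cube $i$, and set $w=4A\sum_i\sigma_ic_{i,l_i}$. The query does not depend on $\mu$. We have $\mathbb E[wy]=\int Lq$, and both $|w|$ and $\mathbb Ew^2$ are at most $C2^{j(m+1)}$.

Let $\hat f(\mu)$ be the average of $wy$. Its error is affine in $(c_{i,l})$, which lies in a product of $\ell_1$ balls with $(2A)^n$ vertices. The same bounds on $w$ hold at these vertices. Apply Bernstein's inequality and a union bound over them. ∎

### Optimization with Bundles

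The queries of Lemma 1 can have constant regret. To keep regret low, we must learn from near-optimal functions alone. In this subsection $m=1$ and $\kappa=\max\{3,4-4/s\}$.

A *bundle* $(I,\mathcal P)$ is a closed interval $I$ with a nonempty finite set $\mathcal P$ of continuous paths $u:I\to[0,1]$. Write $L[u](x)=L(x,u(x))$. A bundle acts like a bandit with $|\mathcal P|$ nearly tied arms, so its cost is proportional to $\sqrt{|\mathcal P|}$.

**Lemma 2 (covering)** *Fix an integer $d\ge2$ and $\vartheta\in(0,1)$. For every $M\in\mathcal L_s$ and $\Gamma\in(0,2]$ there is a finite family of bundles with the following properties, where $C=C(s,d,\vartheta)$.*

*(a) Any two paths of a bundle satisfy $|M[u]-M[u']|\le C\Gamma$ on $I$.*

*(b) For every $L\in\mathcal L_s$ and every path $u$, the function $L[u]$ is within $\vartheta\Gamma$ of a polynomial of degree less than $d$ on $I$.*

*(c) If $G_M(x,a)\le\Gamma$, some bundle with $x\in I$ has weights $\lambda_u$ with $\sum\lambda_u=1$, $\sum|\lambda_u|\le2p$, and*
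$$\Big|L(x,a)-\sum_{u\in\mathcal P}\lambda_uL[u](x)\Big|\le\vartheta\Gamma\quad\text{for all }L\in\mathcal L_s .$$

*(d) Each $x$ lies in the intervals of at most $C\Gamma^{-2/d}$ bundles, and*
$$\sum\sqrt{|\mathcal P|}\le C\,\Gamma^{-2/d}\,\Gamma^{-\kappa/(2s)}.$$

The full proof is in the supplementary material below. The next result turns the covering into an experiment. Here $M$ is a model known to the learner, and $h_M$ is a measurable pointwise maximizer of $M$.

**Proposition 1** *Fix $\eta>0$. Let $T\ge4$, $M\in\mathcal L_s$, and let $g\in[1/T,1]$ be a power of two. There is a distribution on queries with $\mathbb E\,r_M(\mu)\le g$ and the following property. For every true integrand $L\in\mathcal L_s$, making $N(g)=\lceil C_\eta T^\eta g^{-2-\kappa/s}\rceil$ independent queries gives an estimate $\hat f$ such that, with probability at least $1-T^{-2}$,*
$$|\hat f(\mu)-f_L(\mu)+f_L(h_M)|\le\frac{g+r_M(\mu)}{100}\quad\text{for all }\mu.\tag{1}$$

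*Proof.* Choose $d\ge\max\{2,21/\eta\}$ and $\vartheta=10^{-4}/(pd)$. For a large constant $C_0$, put
$$W=g^{-\kappa/(2s)},\qquad \Lambda=C_0T^{5/d},\qquad \tau=g/(\Lambda W).$$
Apply Lemma 2 at each level $\Gamma\in\{g,2g,\dots,2\}$.

**Comparisons.** By (a) and (c) with $L=M$, all paths of the bundle supplied by (c) have $M$-gap at most $C_1\Gamma$ at $x$. For each bundle, let $E$ be the set of $x\in I$ where this bound holds for all its paths, and fix a reference path $u_0$. We call $(E,\mathcal P)$ a *comparison*. For any two bundles of the same level with intersecting intervals, add the comparison $(E\cap E',\{u_0,u_0'\})$.

Of two intersecting intervals, one contains the left endpoint of the other. So the number of added comparisons is at most $CT^{2/d}$ times the number of bundles. The purpose of a comparison is to estimate $D_u=L[u]-L[u_0]$ on its set, for each of its paths.

**Tasks.** Start with $E_0=E$, and repeat the following while $\Gamma|E_j|\ge\tau\sqrt{|\mathcal P|}$. Take an Auerbach basis $(\phi_i,w_i)$ for the polynomials of degree less than $d$ under the uniform law on $E_j$. Call $(E_j,\mathcal P)$ a *task*, and put
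$$E_{j+1}=\Big\{x\in E_j:\sum_i|\phi_i(x)|>2d\Big\}.$$
Then $|E_{j+1}|\le|E_j|/2$. Suppose that the averages of $w_iD_u$ over $E_j$ are known within $\vartheta\Gamma$. By (b), they determine $D_u$ within $8d\vartheta\Gamma$ on $E_j\setminus E_{j+1}$. The set at which the process stops is the *leftover* of the comparison.

There are $O(\log T)$ levels and $O(\log(T\Lambda))$ tasks per comparison. By (d), for large $C_0$, each $x$ belongs to at most $\Lambda$ tasks, and
$$\sum\sqrt{|\mathcal P|}\le10^{-3}\Lambda W,\tag{2}$$
whether the sum runs over all tasks or all comparisons.

**Queries.** Switch each task $(E,\mathcal P)$ on independently, with probability $\tau^2|\mathcal P|/(\Gamma|E|)^2\le1$. A task that is on draws a uniform pair $(u,i)$ and a uniform sign $\sigma$. At each $x\in E$ it puts mass
$$\frac{1+\sigma w_i(x)}{2\Lambda}\ \text{ on }u(x),\qquad \frac{1-\sigma w_i(x)}{2\Lambda}\ \text{ on }u_0(x).$$
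All remaining mass goes to $h_M(x)$. By the stopping rule and (2),
$$\mathbb E\,r_M(\mu)\le\frac{C_1}{\Lambda}\sum\frac{\tau^2|\mathcal P|}{\Gamma|E|}\le\frac{C_1\tau}{\Lambda}\sum\sqrt{|\mathcal P|}\le g .$$

A given task is on with a given pair $(u,i)$ with probability $q=\tau^2/(d\Gamma^2|E|^2)$. The product of $\sigma y$ and the indicator of this event has mean $\frac{q}{2\Lambda}\int_Ew_iD_u$. Take $N\ge C\Lambda^2\tau^{-2}\log T$, so that $qN\ge\log T$. Bernstein's inequality then gives the average of $w_iD_u$ over $E$ within
$$\frac{C\Lambda}{|E|}\sqrt{\frac{\log T}{qN}}\le\vartheta\Gamma .$$
There are polynomially many such averages, so this holds for all of them with probability at least $1-T^{-2}$. The stated $N(g)$ is large enough.

**Reconstruction.** Let $\Gamma_0(x)$ be the largest level at which $x$ lies in a leftover, or zero if there is none. By (2), $\int\Gamma_0\le10^{-3}g$.

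Given $(x,a)$, take the smallest level $\Gamma\ge\max\{g,G_M(x,a),2\Gamma_0(x)\}$. Apply (c) to $(x,a)$ and to $(x,h_M(x))$, choosing weights measurably, and link the two reference paths. Up to $2\vartheta\Gamma$, this expresses $L(x,a)-L(x,h_M(x))$ through estimated differences, with total absolute weight at most $4p+1$. The error is at most $42pd\vartheta\Gamma=0.0042\,\Gamma$. If no such level exists, then $\Gamma_0(x)=2$ and we use the estimate zero.

In both cases the error is at most $0.0084(g+G_M(x,a))+\Gamma_0(x)$. Integrating against $\mu$ proves (1). ∎

**Algorithm 1** Phased optimization with bundles

1. Set $M=0$ and $g=1$. Fix a countable subset of $\mathcal L_s$ that is uniformly dense on $[0,1]^2$.
2. **while** evaluations remain **do**
3. &emsp; Make the $N(g)$ queries of Proposition 1 for $(M,g)$, and form $\hat f$.
4. &emsp; Find the first $M'$ in the subset that satisfies (1) in place of $L$, with $100$ replaced by $50$. If there is none, put $M'=M$.
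5. &emsp; Set $M\leftarrow M'$ and $g\leftarrow g/2$.
6. **end while**

### Theoretical Results

**Theorem 1 (optimization error)** *For all $m\ge1$, $s>0$ and large $T$,*
$$c\,T^{-\frac{s}{2s+2m+1}}\le S_T\le C\,(T/\log T)^{-\frac{s}{2s+2m+1}}.$$

*Proof.* For the upper bound, use Lemma 1 with $2^{j(2s+2m+1)}\asymp T/\log T$ and recommend a maximizer of $\hat f$.

For the lower bound, fix a smooth $\chi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals one on $[-1/2,1/2]$. For vectors, let $\chi$ denote the product over coordinates. Let $A=1/(2\delta)\ge4$ be an integer. Split $\mathcal D$ and $[0,1]$ into cells of side $2\delta$, with centres $x^i$ and $a^l$. Put
$$\psi_{i,l}=\chi\Big(\frac{x-x^i}{\delta}\Big)\chi\Big(\frac{a-a^l}{\delta}\Big),\qquad L=c\delta^s\sum_i\psi_{i,l_i},$$
with independent uniform indices $l_i$. For small $c$, $L\in\mathcal L_s$.

Write $X_{i,l}(\mu)=\int\psi_{i,l}\,d\mu$ and $v=\int\chi(x/\delta)\,dx\asymp\delta^m$. Then $\sum_lX_{i,l}\le v$ and $r_L=c\delta^s\sum_i(v-X_{i,l_i})$.

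Fix $i$ and all other indices, and consider the law of the transcript with the $i$-th bump removed. Its Kullback–Leibler divergence to the true law, averaged over $l_i$, is at most $Tc^2\delta^{2s}v^2/(2A)$. With $\delta\asymp T^{-1/(2s+2m+1)}$ and small $c$, Pinsker's inequality bounds the average total variation by $1/4$. So the recommendation has $\mathbb EX_{i,l_i}\le v/A+v/4\le v/2$. Summing over $i$ completes the proof. ∎

**Theorem 2 (cumulative regret)** *Let $\kappa=\max\{2m+1,\ 2m+2-4/s\}$. For all $m\ge1$, $s>0$ and large $T$,*
$$R_T\ge c\,T^{1-\frac{s}{2s+\kappa}}.$$
*If $m=1$, or if $s\le2$, then for every $\eta>0$,*
$$R_T\le C_\eta\,T^{1-\frac{s}{2s+\kappa}+\eta}.$$

On an interval, the exponent is therefore $\frac{s+3}{2s+3}$ for $s\le4$ and $\frac{s^2+4s-4}{2s^2+4s-4}$ for $s\ge4$.

*Proof of the upper bound for $m=1$.* Run Algorithm 1 and write $r=r_L$. Since $N(g)\ge g^{-2}$, only levels $g\ge1/T$ are reached. Failures of (1) contribute $O(1)$ to the regret. Until a failure occurs, we claim that every phase starts with
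$$\tfrac13(r+g)\le r_M+g\le3(r+g).\tag{3}$$

This holds initially because $0\le r\le2$. Assume (1) and (3). Then a model $M'$ is found, and $f_{M'}-f_L$ equals a constant plus an error $e$ with
$$|e|\le0.03(g+r_M)\le0.09(g+r).$$
It follows that $|\sup(e-r)|\le0.09g$. Since $r_{M'}=\sup(e-r)+r-e$, we obtain
$$|r_{M'}-r|\le0.09(2g+r)\le0.36(r+g/2).$$
This gives (3) for the next phase.

By (3), a query at level $g$ has expected regret at most $6g$. For any $g_0\in(0,1]$, the total regret is thus at most
$$C_\eta T^\eta g_0^{-1-\kappa/s}+6Tg_0+O(1).$$
Take $g_0=T^{-s/(2s+\kappa)}$. ∎

*Proof of the upper bound for $s\le2$.* Shift a grid of mesh $\delta$ uniformly at random. Consider the functions that are constant on its cubes and take values in a $\delta$-grid containing $0$ and $1$. They form an exact linear bandit of dimension $D\le C\delta^{-m-1}$ with $n$ arms, where $\log n\le C\delta^{-m}\log(1/\delta)$. Phased elimination has regret $O(\sqrt{TD\log(nT)})$ against the best arm (Lattimore and Szepesvári 2020, Theorem 22.1).

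The best arm has expected suboptimality $O(\delta^s)$. This is immediate for $s\le1$. For $1<s\le2$, define $h_L$ and $V=L[h_L]$ on all of $\mathbb R^m$. Taylor's theorem gives, for $|z|\le C\delta$,
$$\int_{\mathcal D}L(x,h_L(x+z))\,dx=\int_{\mathcal D+z}V-z\cdot\int_{\mathcal D}\nabla_xL(x,h_L(x))\,dx+O(\delta^s).$$
The first term on the right has a Lipschitz gradient in $z$, because $V$ is Lipschitz. Using the value of $h_L$ at each cube's centre amounts to averaging over a symmetric $z$, so the linear terms cancel. Unbiased rounding of the values costs another $O(\delta^s)$. Now take $\delta\asymp T^{-1/(2s+2m+1)}$. ∎

*Proof of the lower bound.* Recommending a random past query shows that $R_T\ge TS_T$. By Theorem 1, this settles $s\le4$.

For $s>4$ we make the optimal function sweep repeatedly through its range, so that it spends little time in each cell where $L$ is uncertain. Let $\delta$ be small, and put
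$$\rho=\delta^{1-2/s},\qquad v=\rho\delta^m,\qquad L_0(x,a)=-c\rho^s\sin^2\big(\pi(a-x_1/\rho)\big).$$
Note that $\rho^s\delta^2=\delta^s$ and $8\delta\le\rho$.

Consider all points $z=(x^z,a^z)\in[1/4,3/4]^{m+1}$ with $a^z,x^z_2,\dots,x^z_m\in3\delta\mathbb Z$ and $x^z_1\in\rho(a^z+\mathbb Z)$. Their number is of order $1/v$. With independent uniform signs $\sigma_z$, put
$$\psi_z=\chi\Big(\frac{x-x^z}{\delta}\Big)\chi\Big(\frac{a-a^z}{\delta}\Big)\frac{a-a^z}{\delta},\qquad L_\sigma=L_0+c\delta^s\sum_z\sigma_z\psi_z .$$
The supports are disjoint, and $L_\sigma\in\mathcal L_s$ for small $c$.

**Each sign matters.** Define the window $E_z$ by $|x_1-x_1^z|\le\rho\delta/4$ and $|x_j-x_j^z|\le\delta/4$ for $j\ge2$. The windows are disjoint and have volume of order $v$.

Let $L^\pm$ differ only in $\sigma_z=\pm1$, and fix $x\in E_z$. The maximizer $a^*$ of $L_0(x,\cdot)$ is within $\delta/4$ of $a^z$. Wherever another bump is nonzero, $L_0(x,\cdot)\le-4c\delta^s$. Hence $L^++L^-\le0$ at every $a$. On the other hand,
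$$L^+(x,a^*+\delta/20)+L^-(x,a^*-\delta/20)\ge2c\delta^s\Big(\frac1{20}-\frac{\pi^2}{400}\Big)>0 .$$
So the regrets of any query on $E_z$ under $L^+$ and $L^-$ sum to at least $c'\delta^sv$.

**Information costs regret.** For a query $\mu$, let $X_z$ be its mass on the support of $\psi_z$, and let $\varrho_z$ be the integral of $G_{L_\sigma}$ against $\mu$ over that support. Let $t\ge3$. The part of the support with $|x_1-x_1^z|\le t\rho\delta$ has mass at most $Ctv$. On the rest, the gap is at least $4c\delta^s(t-1)^2-2c\delta^s\ge c\delta^st^2$. Thus
$$X_z\le Ctv+\frac{\varrho_z}{c\delta^st^2}.$$
Taking $t=3+(\varrho_z/(\delta^sv))^{1/3}$ gives $X_z^2\le C(v^2+v\varrho_z/\delta^s)$.

Let $R$ be the regret averaged over $\sigma$, and suppose $R\le T\delta^s$. The divergence between transcript laws when $\sigma_z$ is flipped is at most $C\delta^{2s}$ times the expected sum of $X_z^2$ over the rounds. Its average over $\sigma$ and $z$ is at most
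$$C\delta^{2s}v^2(T+R/\delta^s)\le CT\delta^{2s+2m+2-4/s}.$$
Let $\delta$ be a small multiple of $T^{-1/(2s+\kappa)}$. The average total variation is then at most $1/2$. Each window contributes at least $\frac12c'T\delta^sv$ times one minus its average total variation. Summing over windows gives $R\ge c''T\delta^s$. ∎

## Application: Policy Search

Consider a control problem with states in $\mathcal D$, actions in $[0,1]$ and a fixed horizon $H$. A policy is a tuple $(h_1,\dots,h_H)$, and only its noisy total return is observed. With $z_t=(x_t,a_t)$, the expected return is
$$f(\mu_1,\dots,\mu_H)=\int\Phi\,d\mu_1\cdots d\mu_H,\qquad \Phi=p_1(x_1)\prod_{t<H}p(x_{t+1}\mid z_t)\sum_{t\le H}\mathrm{rew}_t(z_t).$$

Let $C^s_H$ be the $H$-fold iterated Hölder space: $C^s_1=C^s(\mathbb R^{m+1})$ and $C^s_H=C^s(\mathbb R^{m+1};C^s_{H-1})$. This space is closed under products. So $\Phi\in C_H^s$ whenever the initial density and rewards are $C^s$ and $p(x'\mid z)=\varphi(x',F(z))$, with $F\in C^s$ and $\varphi$ smooth with bounded derivatives. One example is $C^s$ dynamics with additive Gaussian noise on a torus.

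**Theorem 3** *Fix $m$, $s$ and $H$. Over $\Phi$ in the unit ball of $C_H^s$, with standard Gaussian observation noise, the minimax optimization error is $T^{-s/(2s+2m+1)}$ up to a power of $\log T$.*

*Proof.* The lower bound is Theorem 1, applied to uniform states and a reward at the first step only.

For the upper bound we use the construction of Smolyak (1963). Put $\Delta_j=Q_j-Q_{j-1}$, with $Q_{-1}=0$. The bound $\|\Delta_jF\|_\infty\le C2^{-js}\|F\|_{C^s}$ also holds for Banach-valued $F$. Iterating it gives
$$\|(\Delta_{j_1}\otimes\dots\otimes\Delta_{j_H})\Phi\|_\infty\le C2^{-s(j_1+\dots+j_H)}.$$
Dropping the terms with $\sum j_t>l$ therefore costs $Cl^H2^{-ls}$. What remains is a signed sum of $O(l^H)$ products $Q_{j_1}\otimes\dots\otimes Q_{j_H}$ with $\sum j_t\le l$.

Divide the budget equally among these products. For each, draw the $H$ components of a query independently as in Lemma 1, and multiply their weights. The product weight and its second moment are at most $C2^{l(m+1)}$. The estimation error is affine in each component's coefficients, and the logarithm of the number of tuples of vertices is at most $Cl2^{lm}$. So the bound of Lemma 1 holds with $j=l$. Take $2^{l(2s+2m+1)}\asymp T$ and maximize the estimate. ∎

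## Conclusion

For smooth integral functionals on an interval, we have determined the minimax exponents of both optimization error and cumulative regret. Up to four derivatives, near-optimal queries are informative enough to match unrestricted exploration in the exponent. Beyond four derivatives they are not.

Three limits remain. For $m\ge2$ and $s>2$, we prove the lower bound on cumulative regret but no matching upper bound. Our queries may have large RKHS norm, and the rates under a norm constraint are a different problem. Finally, Algorithm 1 is optimal in its regret exponent, but we do not claim that it is computationally efficient.

## Supplementary Material: Proof of Lemma 2

The proof rests on a dichotomy. A short range of values that is rarely near-optimal is cheap to cover. Ranges that are repeatedly near-optimal in the same places must have nearly equal rewards. Their relative curvature is then small, so they can share long bundles.

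Here $b\ge2$ denotes constants depending only on $s$ and $d$. Constants $C$ may also depend on $\vartheta$ and on an integer $\omega$ chosen in Step 4. Call $(x,a)$ *active* if $G_M(x,a)\le\Gamma$. Call paths *tied* on an interval if they satisfy (a) there.

**Step 1: blocks and nodes.** Choose $\delta\asymp\Gamma^{1/s}$ so that $K=1/\delta\ge2$ is an integer and $\delta^s$ is a sufficiently small multiple of $\vartheta\Gamma$. Split the range $[0,1]$ into $K$ equal *blocks*, each with an affine coordinate $\xi\in[0,1]$. Put
$$\bar s=\max\{s,2\},\qquad \alpha(\lambda)=\Gamma\max\{1,\lambda/\delta\}^{\bar s}.$$

On a block $B$, let $F_B(x,\xi)$ interpolate $M(x,\cdot)$ at $p$ equally spaced points. If $s\le2$, also mollify in $x$ with an even kernel at scale $\delta$. Then $|F_B-M|\le C\Gamma$.

On an interval $I$ of length $\lambda$, Taylor expansion in $x$ gives $F_B=P_B+R_B$. Here $P_B$ is a polynomial of degree bounded in terms of $s$, and both terms have degree less than $p$ in $\xi$. The coefficients of $R_B$ have $j$-th derivatives bounded by $C\alpha(\lambda)\lambda^{-j}$ for $j=0,1,2$.

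Split the $x$-axis into *roots* of length $\rho=1/\lceil K^{1-2/\bar s}\rceil$. Split each node into $\omega$ equal children, at least once, and stop when the length is at most $\min\{\delta,\Gamma\}$. The depth of the resulting tree satisfies
$$D\le1+\frac{\log(1/\min\{\delta,\Gamma\})}{\log\omega}.\tag{4}$$
A block $B$ is *active on* a node $J$ if $J\times B$ contains an active point.

**Step 2: all but boundedly many active children are good.** The *type* of $B$ at a node $I$ is the set of children of $I$ on which $B$ is active. Put $\Psi_B(x)=\max_\xi P_B(x,\xi)$ and $\alpha=\alpha(|I|)$. Then $\Psi_B$ is continuous and within $C\alpha$ of $\max_{a\in B}M(\cdot,a)$. For each type that occurs, fix one block of that type and call its function $\Psi$.

Let $B$ have that type, and let $J$ be a child in the type. At an active point of $B$ over $J$, we have $\Psi_B-\Psi\ge-C\alpha$. At an active point of the fixed block over $J$, we have $\Psi_B-\Psi\le C\alpha$. By continuity, $J$ meets the set $\{|\Psi_B-\Psi|\le C\alpha\}$. By (S1), all but $b$ children in the type are contained in this set.

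Over those children, every active point of $B$ lies in
$$S=\{(x,\xi)\in I\times[0,1]:|P_B(x,\xi)-\Psi(x)|\le C'\alpha\}.$$
Decompose $S$ into bands by (S2), and fill each band with the paths
$$\xi_t=(1-t)\xi_0+t\xi_1,\qquad 0\le t\le1 .$$
The expression $(P_B(x,\xi_t(x))-\Psi(x))/\alpha$ is a polynomial in $t$ of degree less than $p$, bounded on $[0,1]$. So its coefficients are bounded functions of $x$, of bounded complexity.

Apply (S3) to these coefficients and to the band boundaries. Discard the children that contain an exceptional point of (S2) or (S3), together with their neighbours. Call the remaining children in the type *good* for $B$. We have shown:

(G1) Each node has at most $b$ children on which $B$ is active but which are not good for $B$.

(G2) If $J$ is good for $B$, the active points of $J\times B$ lie on the paths of at most $b$ bands over $J$. With $v_t(x)=F_B(x,\xi_t(x))-\Psi(x)$, these paths satisfy
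$$|\xi_t^{(j)}|\le C|J|^{-j}\ \ (j\le d),\qquad |v_t^{(j)}|\le C\alpha(|J|)|J|^{-j}\ \ (j\le2).\tag{5}$$

The second bound uses the chain rule for $R_B$ and $\alpha(|I|)\le\omega^{\bar s}\alpha(|J|)$.

The *cluster* of a node $J$ and a type at its parent consists of these paths, for all blocks of that type for which $J$ is good. A node has at most $2^\omega$ clusters. All paths of a cluster share the same $\Psi$. So if $|J|\le\delta$, they are tied on $J$ by (5).

**Step 3: long clusters are mostly flat.** Fix a cluster on $J$ with $\lambda=|J|>\delta$, and put $n_\lambda=(\lambda/\delta)^{\bar s/2}$, so that $\alpha(\lambda)=\Gamma n_\lambda^2$. Call a descendant $J'$ *flat* if $|J'|\le\delta$ and the cluster's paths through active points over $J'$ are tied on $J'$.

We claim that each depth has at most $Cn_\lambda$ descendants that are not flat. Let $\ell$ be their length. If $\ell\ge\lambda/n_\lambda$, there are at most $n_\lambda$ descendants altogether. So assume $\ell<\lambda/n_\lambda$, which implies $\ell\le\delta$.

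Let $\beta=C\Gamma n_\lambda^2/\lambda^2$, and let $x_J$ be the centre of $J$. By (5), each function $\tilde v=v_t+\beta(x-x_J)^2/2$ of the cluster satisfies
$$0\le\tilde v''\le2\beta,\qquad|\tilde v'|\le C\beta\lambda .$$
Their supremum $U$ is convex, and its slope increases by at most $C\beta\lambda$ across $J$. Write $3J'$ for the concentric interval of triple length. The slope increases by more than $\Gamma/\ell$ across $3J'$ for at most $C\beta\lambda\ell/\Gamma\le Cn_\lambda$ descendants. Discard these and the two at the ends of $J$.

Take any other $J'$ and any path through an active point over $J'$. On $3J'$, the function $U-\tilde v$ is nonnegative. It is also within $C\Gamma$ of an affine function, since $\beta\ell^2\le C\Gamma$. At the active point it is at most $C\Gamma$, because no path can exceed $\max_aM(x,a)$. These three facts give $U-\tilde v\le C\Gamma$ throughout $J'$. So $J'$ is flat, proving the claim.

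**Step 4: labels and counting.** For each active point $(x,a)$, choose a block $B\ni a$ and a chain of nodes containing $x$, from a root to a leaf. Find the last node in the chain that is longer than $\delta$ and good for $B$. The cluster of $B$ at that node is the point's *anchor*. If there is no such node, the anchor is the root.

Descend from the anchor's node, and stop at the first proper descendant $J'$ in the chain that is

1. good for $B$, or
2. flat for the anchor, if the anchor is a cluster, or
3. a leaf.

In every case $|J'|\le\delta$. Label the point by its anchor, the node $J'$, the first case that applies, and, in case 1, the cluster of $B$ at $J'$.

Choose a path through the point. In case 1 take it from the cluster at $J'$, and in case 2 from the anchor. In case 3 take a constant path, treating the whole block as one band. Paths with the same label are tied on $J'$. This follows from Steps 2 and 3 in the first two cases. In the third, $M(\cdot,a)$ varies by at most $C\Gamma$ on a leaf.

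Each $x$ lies in the intervals of at most $CD^2$ labels. Let $A_\iota$ be the number of blocks that contribute to label $\iota$.

Fix an anchor and a block $B$. On every node strictly between the anchor's node and $J'$, the block $B$ is active and the node is not good for it. By (G1), there are at most $Cb^D$ possible nodes $J'$. Hence the labels of any one anchor satisfy
$$\sum_\iota A_\iota\le Cb^DK .$$
For a root, this also bounds $\sum_\iota\sqrt{A_\iota}$.

For a cluster of length $\lambda$, the parent of $J'$ is either the anchor's node or not flat. By Step 3, there are at most $CDn_\lambda$ labels. The Cauchy–Schwarz inequality gives
$$\sum_\iota\sqrt{A_\iota}\le C\sqrt{Db^DKn_\lambda}.$$

There are $1/\rho$ roots and at most $C/\lambda$ clusters of each length $\lambda$. Summing over all anchors,
$$\sum_\iota\sqrt{A_\iota}\le CD^2b^D\Big(\frac K\rho+\max_{\delta\le\lambda\le\rho}\frac{\sqrt K}{\lambda}\Big(\frac\lambda\delta\Big)^{\bar s/4}\Big).\tag{6}$$

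This is where four derivatives enter. For $s\le4$, the maximum is attained at $\lambda=\delta$ and equals $\delta^{-3/2}$. For $s\ge4$, it is attained at $\lambda=\rho$ and has order $\delta^{-2+2/s}$. Since $K/\rho\asymp\delta^{-2+2/\bar s}$, the bracket in (6) is at most $C\delta^{-\kappa/2}$ in both cases.

The constant $b$ does not depend on $\omega$. By (4), we can therefore fix $\omega$ so large that $D^2b^D\le C\Gamma^{-1/d}$.

**Step 5: the bundles.** For each label, block and band, consider the parameters $t$ of the chosen paths. Keep a spanner of the vectors $(1,t,\dots,t^{p-1})$. This leaves at most $bpA_\iota$ paths for label $\iota$.

The spanner coefficients sum to one and have total absolute value at most $2p$. They reproduce polynomials of degree less than $p$ in $\xi$, because $\xi_t(x)$ is affine in $t$. Every $L(x,\cdot)$ is within $O(\delta^s)$ of such a polynomial on a block, with a constant depending only on $s$. The choice of $\delta$ gives (c).

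On $J'\times B$, every $L\in\mathcal L_s$ is within $\vartheta\Gamma/2$ of a polynomial in $((x-x_{J'})/\delta,\xi)$ with bounded degree and coefficients. By (5), its restriction to a retained path has $d$-th derivative at most $C|J'|^{-d}$. Cut $J'$ into $\lceil C\Gamma^{-1/d}\rceil$ equal pieces. Taylor's theorem gives (b) on each piece.

These pieces, with the retained paths, are the bundles. Property (a) was proved in Step 4. The final cutting multiplies (6) by $C\Gamma^{-1/d}$ and at most doubles the overlap, which proves (d). ∎
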